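\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{appxlem}{Lemma}[section]
\newtheorem*{remark*}{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\LS}{f^{LS}}
\DeclareMathOperator{\trace}{trace}

\begin{document}
\sloppy

\begin{center}
{\Large\bf Shrinkage as insurance for prediction out-of-sample:\\[3pt]
Any method can be made to dominate least squares}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\Large\bf Abstract}
\medskip

We show that, in regression with many explanatory variables, an arbitrary
prediction method can be modified so that it is never worse than least squares
out-of-sample, at a cost that vanishes asymptotically. The comparison with least
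squares is exact in finite samples. It holds for every exchangeable distribution,
and even conditional on the unordered data. With $n$ observations on $p$ Gaussian
regressors, a response with bounded fourth moment, $p/\log n$ large, and $p/n$
bounded away from one, the modification costs at most a negative power of $p$ and
a vanishing fraction of the sample. We also show that the cost is at least of order
$p^{-1/2}$ whenever $n\geq 800p$. In particular, for fixed $p$, no universally
consistent method dominates least squares. Our findings complement those of Huber
and Leeb (2012, arXiv:1209.0899) on the worst-case out-of-sample performance of
the James--Stein estimator.

\medskip
\noindent{\bf AMS subject classifications:} 62M20, 62J07, 62C15

\section{Introduction}\label{s1}

A method that improves on least squares in favorable situations usually pays for
this elsewhere. For in-sample prediction in the Gaussian linear model, the
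estimator of \cite{js61} is the classical exception. \cite{hl12} found that this
exception is fragile. If the ratio of dimension to sample size has a limit in
$(1/9,1)$, then for most design matrices there are parameters at which the
James--Stein estimator predicts worse than least squares out-of-sample, although it
does well in the typical case. They expect similar behavior from the LASSO, from
ridge regression, and from other regularized estimators. This raises a general
question: Must good typical performance out-of-sample be paid for by a worst case
in which least squares is better? In this paper, we answer this question for
arbitrary prediction methods and exchangeable data. The answer depends on the
number of regressors.

Consider exchangeable pairs $(x_i,y_i)\in\R^p\times\R$, $i=0,\dots,n$, with
$1\leq p\leq n$, and set $N=n+1$. The pairs with $i\geq1$ are the training data,
which we collect in the $n\times p$ matrix $X$ and the $n$-vector $Y$. A predictor
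$f$ is a measurable function of $x_0$ and of the training data. Its out-of-sample
prediction error is
\[
\rho(f)\quad=\quad\E\big[(y_0-f)^2\big]\quad\in\quad[0,\infty].
\]
We take predictors to be symmetric in the training pairs; averaging over orderings
achieves this without increasing $\rho$. The least-squares predictor is
$\LS=x_0'\hat\beta$ with $\hat\beta=X^+Y$, where $X^+$ is the Moore--Penrose
inverse. Write $f_i$ for the prediction of $y_i$ that $f$ computes from $x_i$ and
the other $n$ pairs. Conditional on the unordered collection of all $N$ pairs, the
prediction error of $f$ is the leave-one-out error
\begin{equation}\label{eq:cv}
\CV(f)\quad=\quad\frac1N\sum_{i=0}^n(y_i-f_i)^2,
\end{equation}
so that $\rho(f)=\E[\CV(f)]$. We call $f$ \emph{safe} if $\CV(f)\leq\CV(\LS)$ on
every data set. A safe predictor satisfies $\rho(f)\leq\rho(\LS)$ for every
exchangeable distribution. The regression function may be nonlinear, and the errors
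may be skewed, heteroskedastic, or heavy-tailed.

Now let $A$ be any prediction method, e.g., the James--Stein estimator, the LASSO,
or a random forest. We construct a safe predictor $f^\ast$ that runs $A$ on all but
a fraction of about $p^{-1/28}$ of the data, and that satisfies
\[
\rho(f^\ast)\quad\leq\quad\rho(A)+O(p^{-1/28})
\]
for typical high-dimensional designs; see Theorems~\ref{t1} and~\ref{t2}. Nothing
is assumed about $A$. Conversely, Theorem~\ref{t3} shows that the remainder cannot
be of smaller order than $p^{-1/2}$, however large $n$ is. Insurance against doing
worse than least squares thus becomes cheap through many regressors, and not through
many observations.

Like \cite{hl12}, we evaluate performance conditionally, but the conditioning is
different. They fix $X$ and average over $x_0$ and the errors. In \eqref{eq:cv}, all
pairs are fixed, and we average only over which of them is to be predicted. Some
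averaging of this kind is needed: As they point out, least squares is admissible in
the Gaussian linear model when $X$ and $x_0$ are both fixed.

Exact out-of-sample domination of least squares goes back to \cite{stein60} and
\cite{baranchik73}; see also \cite{brown90} and \cite{dicker12}. These papers assume
a linear model with Gaussian errors. \cite{fathi22} treat shrinkage under classes of
non-Gaussian errors. Distribution-free analysis through \eqref{eq:cv} was used by
\cite{hlw94} and, for predictors that depend on the leverage of $x_0$, by
\cite{fw02}; see also \cite{mvz21}. There, the benchmark is the best function in a
class, and the bounds have a positive remainder. A positive remainder also appears
when procedures are combined by aggregation or by hold-out selection
\citep{tsybakov03,zhou26}, even if one of them is favored
\citep{evendar08,sani14}. The familiar risk functions of pre-test estimators
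\citep{judgebock78} show that selection can indeed do harm. Closest in spirit to our
result is the conversion of classifiers into monotone ones by \cite{bousquet22},
where a small guaranteed gain also pays for selection errors, but where the loss is
bounded and the benchmark is the learner itself with less data. See also
\cite{bhaskara26} for weighting rules that are never worse than uniform averaging.

Section~\ref{s2} contains the construction and two inequalities that hold data set
by data set. In Section~\ref{s3}, we bound the cost of safety from above and from
below. Section~\ref{s4} discusses the results and their limits, and the proofs are
in the appendices.

\section{Explicit finite-sample results}\label{s2}

Let $H$ be the $N\times N$ projection onto the column space of the matrix with rows
$x_0',\dots,x_n'$. This matrix is known at the time of prediction. Set $P=I_N-H$,
$h=p/N$, $h_i=H_{ii}$, and $\pi_i=1-h_i$. Fix $\alpha\in(0,1/2)$ and $\mu\in(0,1)$.
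We call the design \emph{regular} if
\begin{equation}\label{eq:reg}
\alpha h\;\leq\;h_i\;\leq\;\min\{h/\alpha,\,1-\alpha\}
\qquad\text{and}\qquad |H_{ij}|\;\leq\;\mu h
\end{equation}
for all $i\neq j$. On designs that are not regular, all predictors constructed below
are defined to equal $\LS$.

For a regular design, set $y=(y_0,\dots,y_n)'$, $\hat y=Hy$, and $e=Py$. Write
$L_j=\LS_j$ and $r_j=y_j-L_j$, and recall that $r_j=e_j/\pi_j$. Following
\cite{cw79}, let $y^j$ be the vector $y$ with $y_j$ replaced by $L_j$, and set
$\hat y^j=Hy^j$ and $e^j=Py^j$. These three vectors do not depend on $y_j$. Finally,
set
\[
S=h\|e\|^2,\qquad D=\|\hat y\|^2+h\|e\|^2,\qquad D_j=\|\hat y^j\|^2+h\|e^j\|^2,
\]
and read $0/0$ as zero. Our first ingredient is the shrinkage predictor $f^\circ$
given by $f^\circ_j=L_j-\lambda\pi_jg_j$, where
\begin{equation}\label{eq:g}
g_j\quad=\quad\frac{h}{D_j}\Big[\,\|e^j\|^2L_j\;+\;b_j(\hat y^j)\;+\;
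\Lambda\sum_{i\neq j}H_{ij}(e^j_i)^3\Big].
\end{equation}
Here $\lambda$ and $\Lambda$ are constants, and $b_j(w)$ is a quadratic form in $e^j$
that is linear in $w$; it is given explicitly in \eqref{eq:b}. Formula \eqref{eq:g}
does not involve $y_j$ and is equivariant under relabeling of the pairs, so it does
define a predictor. The same will be true of \eqref{eq:fA}.

\begin{prop}\label{p1}
For each $\alpha\in(0,1/2)$ there are positive constants $\mu$, $\Lambda$, $\lambda$,
and $c$, depending only on $\alpha$, such that
\[
\CV(f^\circ)\quad\leq\quad\CV(\LS)-\frac{c}{N}\,\frac{S^2}{D}
\]
for every regular design and every $y\in\R^N$.
\end{prop}

We keep these constants from now on. The first term in \eqref{eq:g} is of
James--Stein type, with an estimated variance. If the residuals are skewed, this
estimate produces an error that outweighs the gain from shrinkage when the signal is
strong. The second term cancels that error exactly. The third term reduces the
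influence of large residuals, and it supplies the gain when a few of them dominate.

The constant $c$ is small, and $f^\circ$ cannot exploit structure like sparsity or
nonlinearity. Its use is that it gains a known amount on every data set. We spend
this amount on a cautious switch from least squares to $A$. Set
\[
K=p^{1/28}\qquad\text{and}\qquad m=\lceil N/K\rceil,
\]
and let $A$ be any predictor based on $N-m$ training pairs. For a set $J$ of $m$
indices and for $j\in J$, let $A_j$ be the prediction of $y_j$ that $A$ computes from
$x_j$ and the pairs outside $J$. Write $\CV_m(A)$ for the average of
$m^{-1}\sum_{j\in J}(y_j-A_j)^2$ over all such $J$. Its expectation is $\rho(A)$.

Let $\chi(u)=\max\{-K,\min\{K,u\}\}$, let $\Phi(u)=(\min\{1,u_+\})^3$, and let
\[
\ell(r,d)\quad=\quad 2d\,\chi(r)-d^2-2K|r-\chi(r)|.
\]
For $|d|\leq K$, this is a Lipschitz lower bound for $r^2-(r-d)^2$, which is the gain
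from adding $d$ to a prediction with error $r$. For $z\in\R^N$ and $j\in J$, set
$r_j(z)=(Pz)_j/\pi_j$ and $d_j(z)=\chi(A_j-z_j+r_j(z))$, and set
\[
B(z)\quad=\quad\min\Big\{\frac Km\sum_{j\in J}\ell\big(r_j(z),d_j(z)\big),\;\;
K-\frac{\|Hz\|}{\sqrt N}\Big\}.
\]
Both $A_j$ and $B$ depend on $J$. Now define
\begin{equation}\label{eq:fA}
f^A_i\;=\;L_i+\binom{N-1}{m-1}^{-1}\sum_{J\ni i}\Phi\big(B(y^i)\big)\,\chi(A_i-L_i)
\qquad\text{and}\qquad
f^\ast\;=\;\epsilon f^\circ+(1-\epsilon)f^A .
\end{equation}

\begin{theorem}\label{t1}
There are constants $C_0$ and $C$, depending only on $\alpha$, such that the
following holds for $\epsilon=\min\{1,C_0/K\}$, for all $n\geq p\geq1$, and for every
$A$.
\begin{itemize}
\item[(i)] The predictor $f^\ast$ is safe, i.e., $\CV(f^\ast)\leq\CV(\LS)$ on every
data set. The inequality is strict if the design is regular and $e\neq0$.
\item[(ii)] On every data set with a regular design and with
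$\|y\|\leq(K-1)\sqrt N$, we have
\[
\CV(f^\ast)\quad\leq\quad\CV_m(A)+\frac2N\sum_{i:|r_i|>K}r_i^2
+\frac CK\big(1+\CV(\LS)\big).
\]
\end{itemize}
\end{theorem}

By itself, $f^A$ can lose against least squares. The proof shows that this loss is at
most a multiple of $S^2/(KND)$, on every data set. It therefore has the same form as
the gain in Proposition~\ref{p1} but is smaller by a factor of order $K$, and a weight
of order $1/K$ on $f^\circ$ covers it. The average in \eqref{eq:fA} can be replaced by
a single random $J$, so that $A$ is run only once. The theorem then holds, with the
same proof, on average over this choice.

\begin{remark*}\normalfont
A safe predictor cannot depart from least squares on all designs, so that some
condition like \eqref{eq:reg} is needed in (ii). Let $N=2p$, and let each of $p$
linearly independent design points occur twice. Then $L_i$ is the response of the twin
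of $i$. A safe $f$ satisfies $f_i=L_i$ for all $i$, by induction on the number of
twins with unequal responses. Indeed, if $y_i\neq L_i$, then $y^i$ has fewer such
twins than $y$, and hence $f_i=L_i$. At all other indices least squares makes no
error, so safety forces $f_i=L_i$ there as well.
\end{remark*}

\section{Asymptotic approximations}\label{s3}

In this section, we evaluate the cost of safety, i.e., $\rho(f^\ast)-\rho(A)$, for
typical designs. The assumptions that follow serve only this purpose. The inequality
$\rho(f^\ast)\leq\rho(\LS)$ remains true when they fail.

Let the pairs $(x_i,y_i)$ be i.i.d.\ with $\E[y_0^4]\leq\kappa$ for a constant
$\kappa$. As in \cite{hl12}, let $x_i=\Sigma^{1/2}v_i$, where $\Sigma$ is an unknown
positive definite matrix, and where the components of $v_i$ are i.i.d.\ from a fixed
distribution with mean zero, variance one, and finite fourth moment. The conditional
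distribution of $y_i$ given $x_i$ is otherwise arbitrary. It may change with $n$, and
so may $p$, $\Sigma$, and $A$.

\begin{theorem}\label{t2}
Let $f^\ast$ be the safe predictor of Theorem~\ref{t1}.
\begin{itemize}
\item[(i)] Assume that the $v_i$ are Gaussian. There is a constant $C$, depending only
on $\alpha$ and $\kappa$, such that
\[
\rho(f^\ast)\quad\leq\quad\min\big\{\rho(\LS),\;\rho(A)+Cp^{-1/28}\big\}
\]
whenever $n\geq C$ and $C\log n\leq p\leq(1-2\alpha)n$.
\item[(ii)] For general $v_i$, assume that $n\to\infty$ and $p/n\to t\in(0,1-2\alpha)$.
Then there are events $\mathcal E_n$, determined by $v_0,\dots,v_n$, such that
$\P(\mathcal E_n)\to1$ and
\[
\E\big[(y_0-f^\ast)^2;\,\mathcal E_n\big]\quad\leq\quad\rho(A)+O(p^{-1/28}),
\]
uniformly in $A$, in $\Sigma$, and in the conditional distribution of the response.
\end{itemize}
\end{theorem}

Here and below, $\E[Z;\mathcal E]$ is the expectation of $Z$ times the indicator of
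$\mathcal E$. The events in (ii) exclude rare designs on which our assumptions do not
control the error of least squares itself.

\begin{remark*}\normalfont
Consider the linear model with Gaussian regressors and standard normal errors, with
$p/n\to t\in(0,1-2\alpha)$ and $\beta'\Sigma\beta\to\delta^2\in(0,\infty)$. Let $A$ be
the adaptive James--Stein estimator of \citet[Propositions 4 and 10]{dicker12}, for
which $\rho(A)-1\to t\delta^2/(t+(1-t)\delta^2)$. This limit is the minimum, over the
tuning parameter, of the limiting errors that \cite{hl12} obtain for
James--Stein-type estimators. By Theorem~\ref{t2}, a safe predictor does at least as
well. In the same way, if $\beta$ is sparse enough for the LASSO to achieve
$\rho(A)\to1$, then its safe version achieves this too.
\end{remark*}

The remainder in Theorem~\ref{t2} decreases in $p$, while the remainder of ordinary
hold-out selection decreases in $n$. The next result shows that this cannot be
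avoided, even under a much weaker requirement than safety.

\begin{theorem}\label{t3}
For each $p\geq1$ there is a bounded function $\varphi$ on $\R^p$ with the following
property. Let $n\geq800p$, and let $f$ be any predictor that satisfies
$\rho(f)\leq\rho(\LS)$ whenever the pairs are i.i.d.\ with $x_i\sim N(0,I_p)$ and with
bounded $y_i$. If $x_i\sim N(0,I_p)$ and $y_i=\varphi(x_i)$, then $\E[y_0^4]=1$ and
\[
\rho(f)\quad\geq\quad\frac{1}{50\sqrt p}.
\]
\end{theorem}

In this example, the method $A=\varphi(x_0)$ has $\rho(A)=0$. For Gaussian regressors,
$\kappa=1$, and $C\log n\leq p\leq n/800$, the worst-case cost of making a method safe
therefore lies between $p^{-1/2}/50$ and $Cp^{-1/28}$. For fixed $p$, it does not tend
to zero as $n\to\infty$. Since $\varphi$ does not depend on $n$, every universally
consistent method in the sense of \cite{stone77} is, for each sufficiently large $n$,
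strictly worse than least squares under some distribution.

\section{Discussion}\label{s4}

We have shown that an arbitrary prediction method can be turned into one that is never
worse than least squares out-of-sample, for every exchangeable distribution and in
finite samples. The cost vanishes asymptotically for typical designs with many
regressors, and it does not vanish when the number of regressors is fixed. In
particular, the case where $p/n$ is not small, in which \cite{hl12} found the
James--Stein estimator to be vulnerable, is one in which safety in our sense is
asymptotically free. There is no conflict with their result: Our predictors are
nonlinear in $x_0$, and we make no claim about the worst case over $\beta$ conditional
on $X$ alone.

Three questions remain open. First, our results do not decide whether the cost
vanishes if $p\to\infty$ more slowly than $\log n$, where typical Gaussian designs
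violate \eqref{eq:reg}. Second, the exponents $1/28$ and $1/2$ do not match. We have
not optimized exponents or constants, and $f^\ast$ as given here comes close to $A$
only in very high dimensions. Third, it would be interesting to know which other
benchmarks, e.g., maximum-likelihood in generalized linear models, allow for a result
like Theorem~\ref{t1}.

\appendix

\section{Technical details for Section~\ref{s2}}

Throughout this appendix, the design is regular, and $\mu$ is sufficiently small in
terms of $\alpha$. The symbol $C$ denotes constants that depend only on $\alpha$ and
that may change from line to line. Until the end of the proof of
Proposition~\ref{p1}, they do not depend on the choice of $\mu$, $\Lambda$, or
$\lambda$. Writing $H_{\cdot j}$ and $P_{\cdot j}$ for columns, we have
\begin{equation}\label{eq:loo}
\hat y^j=\hat y-r_jH_{\cdot j},\qquad e^j=e-r_jP_{\cdot j},\qquad
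\|e^j\|^2=\|e\|^2-\frac{e_j^2}{\pi_j},\qquad L_j=\hat y^j_j=\hat y_j-h_jr_j .
\end{equation}
We also use that $|e_j|\leq|r_j|\leq|e_j|/\alpha$, that $\sum_iH_{ij}^2=h_j$, and hence
that $\|w\|_\infty\leq C\sqrt h\,\|w\|$ for $w$ in the range of $H$.

For $i\neq j$, set $a_{ij}=P_{ij}/\pi_j$ and $c_{ij}=P_{ij}/(1-4a_{ij}a_{ji})$. Then
$e_i^j=e_i-a_{ij}e_j$. Because $\mu$ is small, $|a_{ij}|\leq1/4$ and
$|c_{ij}|\leq2|H_{ij}|$. Define the $N\times N$ matrix $M$ by
\[
M_{ii}=h_i+2\sum_{j\neq i}c_{ij}a_{ij}a_{ji}^2
\qquad\text{and}\qquad M_{ij}=c_{ij}a_{ij}^2\quad(i\neq j).
\]

\begin{appxlem}\label{cubic}
For each $w\in\R^N$, the equations $\sum_iu_iM_{ij}=w_j/\pi_j$, $j=0,\dots,n$, have a
unique solution $u$. Set
\begin{equation}\label{eq:b}
b_j(w)\quad=\quad\sum_{i\neq j}\big(u_ic_{ij}+2u_jc_{ji}a_{ji}\big)(e_i^j)^2
\end{equation}
and $q_j(w)=w_j\|e^j\|^2+b_j(w)$. Then
\[
\sum_je_jq_j(w)\;=\;\|e\|^2\,w'e
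\qquad\text{and}\qquad
|b_j(w)|\;\leq\;\frac{C\|w\|_\infty}{h}\sum_{i\neq j}|H_{ij}|(e_i^j)^2 .
\]
\end{appxlem}

\begin{proof}
Since $c_{ij}a_{ij}\geq0$, we have $M_{jj}\geq\alpha h$, while
$\sum_{i\neq j}|M_{ij}|\leq C\sum_{i\neq j}|H_{ij}|^3\leq C\mu h^2\leq\alpha h/2$.
Looking at an index $j$ with $|u_j|=\|u\|_\infty$, we see that
$\|M'u\|_\infty\geq(\alpha h/2)\|u\|_\infty$ for each $u$. This gives existence and
uniqueness, the bound $\|u\|_\infty\leq C\|w\|_\infty/h$, and thus the bound on
$b_j(w)$.

Expanding the squares, we get for $i\neq j$ that
\[
e_j(e_i^j)^2+2a_{ij}e_i(e_j^i)^2\quad=\quad
(1-4a_{ij}a_{ji})\,e_i^2e_j+a_{ij}^2e_j^3+2a_{ij}a_{ji}^2e_i^3 .
\]
Multiply by $c_{ij}$ and sum over $j\neq i$. Because $Pe=e$, we have
$\sum_{j\neq i}P_{ij}e_j=h_ie_i$, so that the right-hand side becomes
$\sum_jM_{ij}e_j^3$. Now multiply by $u_i$, sum over $i$, and exchange the names of
$i$ and $j$ in the second term on the left. The result is
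$\sum_je_jb_j(w)=\sum_jw_je_j^3/\pi_j$. On the other hand, \eqref{eq:loo} gives
$\sum_je_jw_j\|e^j\|^2=\|e\|^2w'e-\sum_jw_je_j^3/\pi_j$. Adding the last two
equalities completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p1}]
If $e=0$, then each $e^j$ and each $g_j$ vanishes. Assume that $e\neq0$, and let
$\Lambda\geq1$. Since $y_j-f_j^\circ=r_j+\lambda\pi_jg_j$, we have
\begin{equation}\label{eq:diff}
N\big[\CV(f^\circ)-\CV(\LS)\big]\quad\leq\quad
2\lambda\sum_je_jg_j+\lambda^2\sum_jg_j^2 .
\end{equation}
Set $F=S/D$, $F_j=h\|e^j\|^2/D_j$, $O_j=\sum_{i\neq j}H_{ij}(e_i^j)^3$, and
$\nu=(\sum_je_j^4)^{1/2}/\|e\|^2\leq1$. By \eqref{eq:loo},
$\|\hat y-\hat y^j\|\leq C\sqrt S$. Hence $\|\hat y^j\|\leq C\sqrt D$ and
$D\leq2D_j+CS$. As $F_j\leq1$ and $F_jD_j\leq S$, it follows that $F_j\leq CF$.

We first bound the second sum in \eqref{eq:diff}. Let
$U_j=\sum_{i\neq j}H_{ij}^2(e_i^j)^2$. From $(e_i^j)^2\leq2e_i^2+2e_j^2$ we get
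$\sum_jU_j\leq CS$. Lemma~\ref{cubic} and the Cauchy--Schwarz inequality give
\[
\frac{h|b_j(\hat y^j)|}{D_j}\;\leq\;
\frac{C\sqrt h\,\|\hat y^j\|\,\|e^j\|\sqrt{U_j}}{D_j}\;\leq\;C\sqrt{F_jU_j}
\qquad\text{and}\qquad
\frac{h|O_j|}{D_j}\;\leq\;F_j\sqrt{U_j}.
\]
Moreover, $\sum_jF_j^2L_j^2\leq CF^2D=CFS$. Therefore
\begin{equation}\label{eq:cost}
\sum_jg_j^2\quad\leq\quad C\Lambda^2FS.
\end{equation}

For the first sum in \eqref{eq:diff}, note that $D_jg_j=h[q_j(\hat y^j)+\Lambda O_j]$.
(If $D_j=0$, then $e^j=0$ and both sides vanish.) Thus
\begin{equation}\label{eq:split}
\sum_je_jg_j\quad=\quad\frac hD\sum_je_jq_j(\hat y^j)
\;+\;\frac{\Lambda h}{D}\sum_je_jO_j\;+\;\sum_je_jg_j\frac{D-D_j}{D}.
\end{equation}
We treat the three terms in turn, using that $h^2\|e\|^4/D=FS$.

By linearity, $q_j(\hat y^j)=q_j(\hat y)-r_jq_j(H_{\cdot j})$. Lemma~\ref{cubic} gives
$\sum_je_jq_j(\hat y)=0$, because $\hat y'e=0$. It also gives
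$q_j(H_{\cdot j})\geq(h_j-C\mu h)\|e^j\|^2\geq(\alpha h/2)\|e^j\|^2$. Since
$e_jr_j\geq e_j^2$ and $\|e^j\|^2\geq\|e\|^2-e_j^2/\alpha$, the first term in
\eqref{eq:split} is at most $FS(-\alpha+\nu^2)/2$.

For the second term, recall that $e_i^j=e_i+H_{ij}r_j$ for $i\neq j$, so that
$|(e_i^j)^3-e_i^3|\leq C|H_{ij}e_j|(e_i^2+H_{ij}^2e_j^2)$. Also, $He=0$ gives
$\sum_{j\neq i}H_{ij}e_j=-h_ie_i$. Hence
\[
\sum_je_jO_j\;\leq\;-\sum_ih_ie_i^4
+C\sum_{i\neq j}H_{ij}^2e_j^2\big(e_i^2+H_{ij}^2e_j^2\big)
\;\leq\;\big(-\alpha h\nu^2+C\mu^2h^2\big)\|e\|^4,
\]
and the second term is at most $\Lambda FS(-\alpha\nu^2+C\mu)$.

For the third term, set $t_j=(|\hat y_j|+h|e_j|)/\sqrt{hD}$. Then $t_j\leq C$ and
$|L_j|\leq Ct_j\sqrt{hD}$. By \eqref{eq:loo},
\[
|D-D_j|\;=\;\big|2r_jL_j+h_jr_j^2+h\pi_jr_j^2\big|\;\leq\;C|e_j|\,t_j\sqrt{hD}.
\]
Using $|H_{ij}|\leq\mu h$ in Lemma~\ref{cubic} and in $O_j$, we also have
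\[
|g_j|\;\leq\;F_j\Big(|L_j|+C\mu\sqrt h\,\|\hat y^j\|+\Lambda\mu h\|e^j\|\Big)
\;\leq\;CF\sqrt{hD}\,(t_j+\Lambda\mu).
\]
As $t_j^2\leq2\hat y_j^2/(hD)+2e_j^2/\|e\|^2$, the third term is at most
\[
CFh\sum_je_j^2(t_j^2+\Lambda\mu)\quad\leq\quad
CFS\Big(\sum_j\frac{e_j^2}{\|e\|^2}\,\frac{\hat y_j^2}{hD}+\nu^2+\Lambda\mu\Big).
\]
To bound the remaining sum, let $I=\{j:\hat y_j^2>2\mu hD\}$ and
$Z=\sum_{j\in I}\hat y_j^2$. The principal submatrix $H_{II}$ has operator norm at most
$h/\alpha+|I|\mu h$. Since $H$ is a projection and $\hat y=H\hat y$, we get
$Z\leq\|H_{II}\|\,\|\hat y\|^2\leq hD/\alpha+Z/2$, i.e., $Z\leq2hD/\alpha$. Because
$e_j^2\leq\nu\|e\|^2$ for each $j$, the sum in question is at most $2\mu+2\nu/\alpha$.

Collecting the three bounds and maximizing over $\nu$, we obtain
\[
\sum_je_jg_j\;\leq\;FS\Big(-\frac\alpha2+C\nu-\Lambda\alpha\nu^2+C\Lambda\mu\Big)
\;\leq\;FS\Big(-\frac\alpha2+\frac{C^2}{4\Lambda\alpha}+C\Lambda\mu\Big).
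\]
Choose first $\Lambda$ large and then $\mu$ small, so that the right-hand side is at
most $-\alpha FS/4$. In view of \eqref{eq:diff}, \eqref{eq:cost}, and $FS=S^2/D$, the
claim follows for a sufficiently small $\lambda$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t1}]
There is nothing to prove for designs that are not regular. If $e=0$, then $y^i=y$ and
$B(y)\leq0$, so that $f^\ast_i=L_i=y_i$ for all $i$, and both claims hold. Assume that
$e\neq0$.

Fix $J$. For $i\in J$, write $d_i=d_i(y)=\chi(A_i-L_i)$, $\ell_i=\ell(r_i,d_i)$,
$\gamma_i=2d_ir_i-d_i^2\geq\ell_i$, and $\theta_i=\Phi(B(y^i))$. Set
$\Gamma_J=\sum_{i\in J}\theta_i\gamma_i$. Since $\theta_i\in[0,1]$, we have
$(r_i-\theta_id_i)^2\leq r_i^2-\theta_i\gamma_i$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\CV(f^A)\quad\leq\quad
\operatorname*{ave}_J\frac1m\Big(\sum_{i\in J}r_i^2-\Gamma_J\Big)
\quad=\quad\CV(\LS)-\operatorname*{ave}_J\frac{\Gamma_J}{m},
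\end{equation}
where the average is over all sets of $m$ indices. With $s=\min\{1,B(y)_+\}$, we have
\begin{equation}\label{eq:gamma}
\Gamma_J\;\geq\;s^3\sum_{i\in J}\ell_i-E_J,\qquad\text{where}\qquad
E_J=\sum_{i\in J}|\gamma_i|\,|\theta_i-s^3|.
\end{equation}

We first bound $E_J$. When $y$ is replaced by $y^i$, each of $r_j(\cdot)$ and
$d_j(\cdot)$ changes by at most $|P_{ij}r_i|/\alpha$, and $\|Hy\|$ changes by at most
$\sqrt{h_i}\,|r_i|$. On $\R\times[-K,K]$, the function $\ell$ is $4K$-Lipschitz in each
argument. Moreover, $\sum_j|P_{ij}|\leq1+\sqrt{Nh_i}\leq C\sqrt p$, and $m\geq N/K$.
Therefore
\[
|B(y^i)-B(y)|\;\leq\;C\omega|e_i|,\qquad\text{where}\qquad\omega=K^3\sqrt p/N .
\]
It follows that $|\theta_i-s^3|\leq C\omega|e_i|\min\{1,\,s^2+\omega^2\|e\|^2\}$.

Call $J$ active if $B(z)>0$ for $z=y$ or for some $z=y^i$ with $i\in J$. If $J$ is not
active, then $\Gamma_J=E_J=0$. If it is, consider such a $z$. Then
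$\sum_{j\in J}[2d_j(z)r_j(z)-d_j(z)^2]>0$, so that
$\sum_{j\in J}d_j(z)^2\leq4\sum_{j\in J}r_j(z)^2\leq C\|e\|^2$. We also have
$\|Hz\|\leq K\sqrt N$. Passing from $z$ to $y$ by the bounds in the preceding
paragraph, we find that active sets satisfy
\begin{equation}\label{eq:active}
\sum_{i\in J}d_i^2\leq C\|e\|^2,\qquad
\sum_{i\in J}\gamma_i^2\leq CK^2\|e\|^2,\qquad
D\leq C\max\{S,K^2N\},
\end{equation}
where the second bound uses $|\gamma_i|\leq K(2|r_i|+|d_i|)$. By the Cauchy--Schwarz
inequality, every $J$ thus satisfies
\begin{equation}\label{eq:EJ}
E_J\quad\leq\quad CK\omega\|e\|^2\min\big\{1,\,s^2+\omega^2\|e\|^2\big\}.
\end{equation}

For (i), note that $s^3\sum_{i\in J}\ell_i\geq(m/K)s^4$ by the definition of $B$.
Maximizing over $s^2$ and using $K^2/m\leq\omega$, we see that
$CK\omega\|e\|^2s^2-(m/K)s^4$ is at most a constant times $K\omega^3\|e\|^4$. For
active $J$, relations \eqref{eq:gamma}, \eqref{eq:EJ}, and $S=p\|e\|^2/N$ now give
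\[
-\Gamma_J\;\leq\;CK\min\big\{\omega\|e\|^2,\,\omega^3\|e\|^4\big\}
\;=\;\frac{CK}{\sqrt p}\min\Big\{K^3S,\frac{K^9S^2}{N}\Big\}
\;\leq\;\frac{CK^{12}}{\sqrt p}\,\frac{S^2}{\max\{S,K^2N\}}.
\]
Since $\sqrt p=K^{14}$, it follows from \eqref{eq:active} that
$-\Gamma_J\leq CS^2/(K^2D)$. This also holds if $J$ is not active. By
\eqref{eq:jensen}, there is a constant $C_1$, depending only on $\alpha$, with
\[
\CV(f^A)\quad\leq\quad\CV(\LS)+\frac{C_1}{KN}\,\frac{S^2}{D}.
\]
Set $C_0=2C_1/c$, so that $(1-\epsilon)C_1/K\leq\epsilon c/2$. Convexity and
Proposition~\ref{p1} yield $\CV(f^\ast)\leq\CV(\LS)-\epsilon cS^2/(2ND)$, which
proves (i).

For (ii), the assumption on $\|y\|$ makes the second entry in the minimum defining
$B(y)$ at least one. Hence $s^3=\Phi(u)$ for $u=(K/m)\sum_{i\in J}\ell_i$. As
$u\Phi(u)\geq u-1$ for all real $u$, relations \eqref{eq:gamma} and \eqref{eq:EJ} give
\[
\Gamma_J\quad\geq\quad\sum_{i\in J}\ell_i-\frac mK-CK\omega\|e\|^2 .
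\]
If $|r_i|\leq K$, then $r_i^2-\ell_i=(r_i-d_i)^2\leq(y_i-A_i)^2$, because $\chi$ is a
contraction that fixes $r_i$. If $|r_i|>K$, then
$r_i^2-\ell_i\leq(r_i-d_i)^2+4K(|r_i|-K)\leq(y_i-A_i)^2+2r_i^2$, because $d_i$ lies
between $0$ and $A_i-L_i$, and because $4K(|r_i|-K)\leq r_i^2$. Finally,
$K^2\omega\leq K^5/\sqrt p\leq1/K$ and $\|e\|^2\leq N\,\CV(\LS)$, so that
$K\omega\|e\|^2/m\leq\CV(\LS)/K$. Inserting these bounds in \eqref{eq:jensen} proves
the inequality in (ii) with $f^A$ in place of $f^\ast$. The claim follows because
$\CV(f^\ast)\leq\epsilon\,\CV(f^\circ)+\CV(f^A)\leq(C_0/K)\CV(\LS)+\CV(f^A)$.
\end{proof}

\section{Technical details for Section~\ref{s3}}

Let $V$ be the $N\times p$ matrix with rows $v_0',\dots,v_n'$. Then $H$ is the
projection onto the column space of $V$, and it does not depend on $\Sigma$. We first
show that typical designs are regular.

\begin{appxlem}\label{hat}
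Set $\Delta=\|H-hI_N\|_{\max}$, the largest absolute entry of $H-hI_N$.
\begin{itemize}
\item[(i)] If the $v_i$ are Gaussian, then $\P(\Delta>\eta h)\leq2N^2\exp(-p\eta^2/12)$
for $0<\eta<1$.
\item[(ii)] For general $v_i$, if $p/n\to t\in(0,1)$, then $\Delta\to0$ in probability.
\end{itemize}
\end{appxlem}

\begin{proof}
In (i), $H$ projects onto a uniformly distributed subspace of dimension $p$. For each
unit vector $w$, Lemma~2.2 of \cite{dg03} gives
$\P(|w'Hw-h|>\eta h)\leq2\exp(-p\eta^2/12)$. Apply this to the standard basis vectors
and to their normalized pairwise sums and differences, which are $N^2$ vectors in all.

For (ii), we first claim that, for each $s>0$ and uniformly over symmetric $p\times p$
matrices $W$ with operator norm at most one,
\begin{equation}\label{eq:tails}
\P(|v_0'Wv_1|>sp)=o(p^{-2})\qquad\text{and}\qquad
\P(|v_0'Wv_0-\trace W|>sp)=o(p^{-1}).
\end{equation}
Let $\xi$ and $\zeta$ be independent vectors, each with i.i.d.\ centered components.
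For $k\geq2$, two applications of the Marcinkiewicz--Zygmund and Minkowski inequalities
give
\[
\|\xi'W\zeta\|_{L^k}\quad\leq\quad C_k\|\xi_1\|_{L^k}\|\zeta_1\|_{L^k}\|W\|_F,
\]
where the Frobenius norm $\|W\|_F$ is at most $\sqrt p$. Split each component of $v_0$
and $v_1$ into a bounded centered part and a centered part with $L^4$-norm at most
$\eta\leq1$. Use $k=6$ for the product of the bounded parts, and $k=4$ for the other
three products. This bounds the first probability in \eqref{eq:tails} by
$C_{s,\eta}\,p^{-3}+C_s\eta^4p^{-2}$, where $\eta$ is arbitrarily small. For the second
probability, decoupling \citep[Theorem 6.1.1]{vershynin18} and the case $k=4$ show that
the off-diagonal part of $v_0'Wv_0$ has fourth moment $O(p^2)$, so that it contributes
$O(p^{-2})$. In the diagonal part, split each $v_{0,l}^2-1$ into a bounded centered
part and a centered part with variance at most $\eta$. The inequalities of Hoeffding
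and Chebyshev bound their contributions by $o(p^{-1})$ and $C_s\eta/p$. This proves
\eqref{eq:tails}.

For $\sigma>0$, set $R=(V'V/N+\sigma I_p)^{-1}$ and $H^\sigma=VRV'/N$. For an index set
$I$, let $V_I$ consist of the rows in $I$, and define $R_I$ like $R$ but with these
rows deleted. Then $R_I$ is independent of $V_I$ and has norm at most $1/\sigma$. By
the Woodbury formula, $H^\sigma_{II}=Q(\mathrm{Id}+Q)^{-1}$ with $Q=V_IR_IV_I'/N$. For
$I=\{i,j\}$, this gives $|H^\sigma_{ij}|\leq|v_i'R_Iv_j|/N$, because
$\det(\mathrm{Id}+Q)\geq1$. For $I=\{i\}$, we use that
$|\trace R_I-\trace R|\leq1/\sigma$. By \eqref{eq:tails} and a union bound, the
off-diagonal entries of $H^\sigma$ and the differences between its diagonal entries
are uniformly $o_P(1)$. Now $\|H-H^\sigma\|\leq\sigma/\lambda_{\min}(V'V/N)$, and
$\lambda_{\min}(V'V/N)\to(1-\sqrt t)^2$ in probability
\citep[Theorem 5.11]{bs10}. Since $\sigma$ is arbitrary, the same conclusion holds for
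$H$. The claim follows because $\trace H=p$ with probability tending to one.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t2}]
Here $C$ may also depend on $\kappa$, and in (ii) on $t$ and on the law of the
components of $v_i$. Write $r_0=y_0-x_0'\hat\beta$ for all designs. Let $\mathcal G$ be
the event that the design is regular and $\|y\|\leq(K-1)\sqrt N$. Let $\mathcal E$ be
any event that is invariant under permutations of the pairs. Use part (ii) of
Theorem~\ref{t1} on $\mathcal E\cap\mathcal G$ and part (i) on
$\mathcal E\setminus\mathcal G$. By exchangeability,
\[
\E[(y_0-f^\ast)^2;\mathcal E]\;\leq\;\rho(A)
+2\E\big[r_0^2;\mathcal E\cap\{|r_0|>K\}\big]
+\E[r_0^2;\mathcal E\setminus\mathcal G]+\frac CK\big(1+\E[r_0^2;\mathcal E]\big).
\]
Suppose that
\begin{equation}\label{eq:suff}
\E[|r_0|^3;\mathcal E]\leq C\qquad\text{and}\qquad
\P(\mathcal E,\text{ design not regular})\leq1/N.
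\end{equation}
If $K\geq2$, then $\P(\|y\|>(K-1)\sqrt N)\leq16\kappa/K^4$, and hence
$\P(\mathcal E\setminus\mathcal G)\leq C/K^4$. The inequalities of Markov and H\"older
now give $\E[(y_0-f^\ast)^2;\mathcal E]\leq\rho(A)+C/K$. If $K<2$, this bound follows
from safety and \eqref{eq:suff} alone. It remains to verify \eqref{eq:suff}.

For (i), let $\mathcal E$ be the whole sample space. As $h\leq1-2\alpha$, the design is
regular if $\Delta\leq\min\{\mu,\alpha\}h$. By Lemma~\ref{hat}, this fails with
probability at most $1/N$ if $p\geq C\log n$. Let $V_\ast$ be $V$ without the row
$v_0'$. Given the training data, $x_0'\hat\beta$ is centered Gaussian with standard
deviation $\|V_\ast^+Y\|$. By H\"older's inequality,
\[
\E|x_0'\hat\beta|^3\quad\leq\quad
C\Big(\E\big[(\|Y\|^2/n)^2\big]\Big)^{3/4}
\Big(\E\big[(\sqrt n\,\|V_\ast^+\|)^{12}\big]\Big)^{1/4}.
\]
The first expectation on the right is at most $\kappa$. The second is bounded for
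$n\geq C$, because $n-p\geq2\alpha n$ and because
$\P(\|V_\ast^+\|\geq3s\sqrt n/(n-p+1))\leq s^{-(n-p)}$ for $s\geq1$ and $n-p\geq4$
\citep[Proposition 10.4]{hmt11}. This gives \eqref{eq:suff}.

For (ii), let $\mathcal E_n$ be the event that the design is regular and
$\lambda_{\min}(V'V)\geq N(1-\sqrt t)^2/2$. By Lemma~\ref{hat} and its proof,
$\P(\mathcal E_n)\to1$. The matrix $V_\ast'V_\ast-(1-h_0)V'V$ is positive semidefinite.
Hence $\mathcal E_n$ is contained in an event of the form $\{\|V_\ast^+\|^2\leq C/n\}$
on which $V_\ast$ has rank $p$, and this event depends only on the training data. On
it, the conditional fourth moment of $x_0'\hat\beta=v_0'V_\ast^+Y$ is at most
$C\|V_\ast^+Y\|^4\leq C(\|Y\|^2/n)^2$. Thus $\E[r_0^4;\mathcal E_n]\leq C$, and
\eqref{eq:suff} follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t3}]
As in \cite{bs56}, we hide a change of the mean in rare large values. Let
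$\tau=1/(400p)$, and let $\mathcal B$ be the centered ball in $\R^p$ with standard
Gaussian measure $\tau$. By Markov's inequality, $\|x\|^2\leq2p$ on $\mathcal B$. Let
$\varphi$ equal $\tau^{-1/4}$ on $\mathcal B$ and zero elsewhere. Then
$\E[\varphi(x_0)^4]=1$ and $\E[\varphi(x_0)^2]=\sqrt\tau$.

Set $\eta=1/(\tau n)\leq1/2$. Let the $\xi_i$ be i.i.d.\ Bernoulli with mean $\eta$,
independent of the $x_i$, and consider the bounded responses
$\tilde y_i=\varphi(x_i)(1-\xi_i/\eta)$. Write $\tilde f$ and $\tilde\beta$ for $f$ and
$\hat\beta$ computed from these responses. Given $x_i$, the response $\tilde y_i$ has
mean zero and variance at most $\varphi(x_i)^2/\eta$. The assumption on $f$ therefore
gives
\[
\E[\tilde f^2]\quad\leq\quad\E\|\tilde\beta\|^2\quad\leq\quad
\frac n\eta\,\E\big[\varphi(x_1)^2\|(X'X)^{-1}x_1\|^2\big].
\]
Let $W=X'X-x_1x_1'$, which is independent of $x_1$. The Sherman--Morrison formula shows
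that $\|(X'X)^{-1}x_1\|\leq\|W^{-1}x_1\|$. By the moment formulae for the inverse
Wishart distribution \citep{vonrosen88},
\[
\E[W^{-2}]\quad=\quad\frac{n-2}{(n-p-1)(n-p-2)(n-p-4)}\,I_p,
\]
and the fraction is at most $2/n^2$ because $n\geq800p$. Hence
$\E[\tilde f^2]\leq(n/\eta)\,2p\sqrt\tau\,(2/n^2)=\sqrt\tau/100$.

From now on, $f$ is computed from the responses $y_i=\varphi(x_i)$. Let $Z$ be the
number of training points in $\mathcal B$. Given $x_0,\dots,x_n$, the two sets of
training responses coincide with probability $(1-\eta)^Z$. Therefore
$\E[(1-\eta)^Zf^2]\leq\E[\tilde f^2]\leq\sqrt\tau/100$. Moreover, $Z$ is binomial and
independent of $x_0$, and
\[
\E\big[(1-\eta)^{-Z}\big]\;=\;\Big(1+\frac{\tau\eta}{1-\eta}\Big)^n
\;\leq\;\exp(2)\;\leq\;9 .
\]
The Cauchy--Schwarz inequality now gives $\E|f\varphi(x_0)|\leq3\sqrt\tau/10$. We
conclude that
\[
\rho(f)\;\geq\;\E[\varphi(x_0)^2]-2\,\E|f\varphi(x_0)|\;\geq\;\frac25\sqrt\tau
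\;=\;\frac1{50\sqrt p}.\qedhere
\]
\end{proof}

\end{document}
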